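# A short proof of the oracle property for functional biclustering via penalized fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Chen, Ma and Zhang (2022) cluster the rows and columns of an array of curves by placing concave fusion penalties on spline coefficients. Their main theorem says that, with probability tending to one, the estimator computed from the true clusters is a local minimizer of the penalized criterion. It concerns independent curves with smooth means, boundedly many random measurement times and sub-exponential errors, under rate conditions on block sizes, separation and tuning. We give a short proof, after making explicit the conventions on sampling, spline scaling and coefficient size on which the original argument relies. A projection identity splits the two-way problem into two one-way problems, and the loss is differentiated at the oracle estimator only. All probability bounds are proved directly, and only textbook properties of B-splines are quoted. The proof also weakens the separation condition.

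*AMS 2020 subject classifications:* primary 62H30, 62R10

*Keywords:* Biclustering, Functional data, Oracle property, Penalized fusion

## 1. Introduction

Penalized fusion turns clustering into estimation. Each unit receives its own parameter, and a penalty on pairwise differences forces some parameters to coincide. The technique has been used for subgroup analysis [11], for longitudinal profiles [17], and for biclustering scalar data [1]. Fang et al. [7] extend it to arrays with one curve for each sample and covariate. They bound the error of the oracle estimator, which knows the true clusters (their Theorem 1). Their main result is that this estimator is a local minimizer of the penalized criterion with probability tending to one (their Theorem 2).

The proof in [7], the only one we know of, follows the two-step scheme of Ma and Huang [11], which also appears in [14,15]. A competing parameter is compared with its blockwise average, and the average is compared with the oracle estimator. In [7] this takes a reduced criterion, two maps between parameter spaces, two neighborhoods, and a lemma separating the true spline coefficients. The loss and both penalties are then expanded at an intermediate point, and their derivatives are bounded uniformly over its possible positions.

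A different tradition checks first-order conditions at the candidate solution. See [6] for sparse estimation, [8] for related work on nonconvex fusion, and [2,9,12] for one-way convex clustering. The one-way argument uses the fact that the residuals of a cluster sum to zero. This fails for whole rows in biclustering: the gradient sums to zero over each block, but its rows need not sum to zero over a row cluster.

In this article, we remove that obstacle with the identity
$$
I-P_rP_c=(I-P_r)+P_r(I-P_c),
$$
where $P_r$ and $P_c$ average within row and column clusters. The row penalty controls the first term and the column penalty controls the second. Local minimality then follows from convexity of the loss and the Cauchy–Schwarz inequality, and none of the constructions in the two-step scheme is needed. The statistical part reduces to one formula for the gradient at the oracle estimator. Averaged over a block, it gives the estimation rate. Read in a single cell, it gives the gradient bound needed for local minimality. We obtain both theorems under the conditions of [7], with the conventions made explicit in Section 2.3.

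The ingredients have precedents. The identity is familiar from two-way analysis of variance, and it is an operator counterpart of the row-then-column triangle inequality in [7]. Bounding deviations from a mean by pairwise differences is standard; see, for example, [10, Appendix A]. Our tail bound is a form of Bernstein's inequality, and entrywise control of spline Gram matrices is a standard device (compare [13]). Our contribution is the shorter argument built from them. It includes proofs of the tail and Gram matrix bounds, both of which [7] imports.

Section 2 gives the setting and the two theorems, and Section 3 comments on the argument. Appendix A contains the complete proofs.

## 2. Methods

### 2.1. Data and model settings

There are $N$ samples (rows) and $q$ covariates (columns), partitioned into $K_r$ row clusters and $K_c$ column clusters. A *cell* is a pair $e=(i,j)$. A *block* $B$ is the product of a row cluster and a column cluster. In a cell $e\in B$ we observe
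$$
Y_{e,m}=g_B^*(t_{e,m})+\epsilon_{e,m},\qquad m\in\{1,\dots,n_e\},
$$
where $n_e\ge1$ and $t_{e,m}\in[0,1]$. The vectors $\mathbf Y_e$, $\mathbf t_e$, $\boldsymbol\epsilon_e$ and $\mathbf g_e^*$ collect the responses, times, errors and values $g_B^*(t_{e,m})$.

Let $U=(U_1,\dots,U_p)^\top$ be the rescaled B-spline basis of fixed order $d$, with knot spacings of exact order $1/p$. Rescaled means that each B-spline is multiplied by a factor of exact order $p^{1/2}$, as happens under $L^2$ normalization. Let $\mathbf U_e$ be the $n_e\times p$ matrix with rows $U(t_{e,m})^\top$. For an array $\beta=(\beta_e)\in\mathbb R^{Nqp}$ with entries $\beta_e\in\mathbb R^p$, the loss is
$$
Q(\beta)=\frac12\sum_e\left(\|\mathbf Y_e-\mathbf U_e\beta_e\|_2^2+\gamma_1\beta_e^\top\mathbf D\beta_e\right).
$$
Here $\gamma_1\ge0$ and $\mathbf D=\delta^\top\delta$, where $\delta$ is the second-difference matrix. Thus $\mathbf D$ is positive semidefinite and $\|\mathbf D\|_2\le16$.

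### 2.2. Biclustering via penalized fusion

Write $\beta_i^{(r)}\in\mathbb R^{qp}$ for row $i$ of the array and $\beta_j^{(c)}\in\mathbb R^{Np}$ for column $j$. Given a tuning parameter $\gamma_2>0$, put $\lambda=q^{-1/2}\gamma_2$. The criterion of [7] then takes the symmetric form
$$
L(\beta)=Q(\beta)+\sum_{i<i'}p_\tau\big(\|\beta_i^{(r)}-\beta_{i'}^{(r)}\|_2,\ q^{1/2}\lambda\big)+\sum_{j<j'}p_\tau\big(\|\beta_j^{(c)}-\beta_{j'}^{(c)}\|_2,\ N^{1/2}\lambda\big).
$$
The penalty $p_\tau$ may be, for example, MCP [16] or SCAD [5].

Let $\mathcal M_G$ be the subspace of arrays that are constant on every block. The oracle estimator $\hat\beta^{or}$ minimizes $Q$ over $\mathcal M_G$. Its fitted function on $B$ is $\hat g_B^{or}=U^\top\hat\beta_e^{or}$, for any $e\in B$.

### 2.3. Statistical properties

Let $s_r$ and $s_c$ be the smallest row and column cluster sizes, and let $G_{\max}$ be the largest block size. Set
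$$
s=\min(s_r,s_c),\qquad G=s_rs_c,\qquad \ell=\log(Nq).
$$
Limits are taken as $N,q\to\infty$, and $x\ll y$ means $x/y\to0$. The numbers of clusters may grow. The positive constants $c$ and $C$ may change between occurrences, but do not depend on $N$, $q$, the block or the cell.

Fix $\kappa=r+v>1.5$, with $r$ an integer and $0<v\le1$, and take $d\ge\kappa$. Let $\mathcal H$ consist of the functions on $[0,1]$ whose $r$th derivative is $v$-Hölder with a fixed constant. The conditions of [7] are as follows.

**(C1)** Every $g_B^*$ lies in $\mathcal H$, and $G_{\max}^{1/(2\kappa)}\ll p\ll G^{1/3}$.

**(C2)** The times $t_{e,m}$, before any sorting within cells, have an absolutely continuous density $f_T$ with $c\le f_T\le C$.

**(C3)** $\max_e n_e\le C$.

**(C4)** The function $\rho(t)=p_\tau(t,\gamma)/\gamma$ is symmetric. On $[0,\infty)$ it is nondecreasing, concave, and continuously differentiable outside a finite set. Moreover, $\rho(0)=0$, $\rho'(0+)=1$, and $\rho$ is constant on $[a\gamma,\infty)$ for a fixed $a>0$.

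**(C5)** The errors are centered and independent across cells, with arbitrary dependence within a cell. For fixed $F,c_2>0$, every cell satisfies $\mathrm E\exp(Fn_e^{-1/2}\|\boldsymbol\epsilon_e\|_2)\le c_2$.

Write $\|g\|^2=\int_0^1g^2f_T$. We quote three classical facts about B-splines.

**(S1)** $\sup_t\|U(t)\|_2^2\le Cp$, and $U_kU_l\equiv0$ when $|k-l|\ge d$. This holds because the unscaled B-splines form a nonnegative partition of unity with local supports.

**(S2)** Under (C2), $c\|x\|_2\le\|U^\top x\|\le C\|x\|_2$ for all $x\in\mathbb R^p$ [4, Theorem 5.4.2].

**(S3)** For each $g\in\mathcal H$, some $x\in\mathbb R^p$ satisfies $\sup_t|g(t)-U(t)^\top x|\le Cp^{-\kappa}$ [3, Chapter XII].

As in [7], the true coefficient array $\beta^*\in\mathcal M_G$ is obtained by applying (S3) to each $g_B^*$. Two conventions are used in [7] without being listed, and we record them as a condition.

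**(C0)** (i) The pairs $(\mathbf t_e,\boldsymbol\epsilon_e)$ are independent across cells, and $\mathrm E(\epsilon_{e,m}\mid t_{e,m})=0$. (ii) $\max_e\|\beta_e^*\|_2\le Cp^{1/2}$.

Part (i) underlies [7, (A.4) and (A.6)]; the latter treats the vectors $\mathbf U_e^\top\boldsymbol\epsilon_e$ as independent and centered. Part (ii) follows from the boundedness of $\|\beta^*\|_\infty$, which is used after [7, (A.9)]. By (S2) and (S3), it also holds whenever the true functions are uniformly bounded.

Our scaling of the basis is the one required by [7, (A.2) and (A.4)]. That paper also bounds the rescaled splines by a constant. Such a bound would keep $\sum_l\|U_l\|^2$ bounded, which contradicts (S2) as $p\to\infty$. We use only the weaker bound in (S1).

**Theorem 1.** *Assume (C0)–(C3) and (C5), with $\gamma_1\ll G^{-1/2}$ and $p\ell\ll G$. There is a constant $C^*$ such that, for large $N$ and $q$, with probability at least $1-1/(Nq)$, the oracle estimator is unique and*
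$$
\max_e\|\hat\beta_e^{or}-\beta_e^*\|_2\le\psi,\qquad \max_B\|\hat g_B^{or}-g_B^*\|\le\psi,\qquad\text{where }\psi=C^*(p\ell/G)^{1/2}.
$$

This contains Theorem 1 of [7], which has the same rate and probability $1-3K_rK_cp/(Nq)$. For the main theorem, let $b=\min_{B\ne B'}\|g_B^*-g_{B'}^*\|$, with $b=\infty$ if there is only one block.

**Theorem 2.** *Assume (C4) and the conditions of Theorem 1. Suppose that*
$$
\gamma_2\gg(pq)^{1/2}\ell/s\qquad\text{and}\qquad b\gg q^{-1/2}\gamma_2 .
$$
*Then, for large $N$ and $q$,*
$$
P\big(\hat\beta^{or}\text{ is a strict local minimizer of }L\big)\ge1-1/(Nq).
$$

Thus, with probability tending to one, $L$ has a local minimizer equal to $\hat\beta^{or}$, which is the conclusion of Theorem 2 of [7]. The lower bound on $\gamma_2$ is the same as there. For separation, [7] requires both $b\gg s_c^{-1/2}\gamma_2$ and $b\gg(N/q)^{1/2}s_r^{-1/2}\gamma_2$. Either one implies our condition, since $s_c\le q$ and $s_r\le N$.

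## 3. Discussion

The fusion penalties enter the proof only through Lemma 1 below, which is deterministic and holds for any convex differentiable loss. It uses two features of the penalty: a positive slope at zero and flatness beyond $a\gamma$. It also explains the factor $(N/q)^{1/2}$ between the two tuning levels. A common bound on the cells of the gradient gives bounds on its rows and columns that are proportional to $q^{1/2}$ and $N^{1/2}$.

As in [7], the result is local. We do not claim that the oracle estimator is the global minimizer, or that a particular algorithm finds it.

## Appendix A. Proofs

Throughout, $w=\nabla Q(\hat\beta^{or})$ and $W=\max_e\|w_e\|_2$. Since $\hat\beta^{or}$ minimizes $Q$ over $\mathcal M_G$, the array $w$ is orthogonal to $\mathcal M_G$. Equivalently, $\sum_{e\in B}w_e=0$ for every block $B$.

**Lemma 1.** *Assume (C4), and suppose that $\hat\beta^{or}$ is unique. If*

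(i) *$\|\hat\beta_e^{or}-\hat\beta_{e'}^{or}\|_2>a\lambda$ whenever $e$ and $e'$ lie in different blocks, and*

(ii) *$W<s\lambda/4$,*

*then $\hat\beta^{or}$ is a strict local minimizer of $L$.*

**Proof.** Let $P_r$ replace each row of an array by the average of the rows in its cluster, and let $P_c$ do the same for columns. Both are orthogonal projections. For any array $h$, the array $P_rP_ch$ consists of block averages and so lies in $\mathcal M_G$. Hence
$$
w^\top h=w^\top(h-P_rP_ch)=w^\top(h-P_rh)+(P_rw)^\top(h-P_ch).
$$
The rows of $w$ have norm at most $q^{1/2}W$. The cells of $P_rw$ are averages of cells of $w$, so its columns have norm at most $N^{1/2}W$. Put
$$
V(h)=q^{1/2}\sum_i\|(h-P_rh)_i^{(r)}\|_2+N^{1/2}\sum_j\|(h-P_ch)_j^{(c)}\|_2 .
$$
Convexity and the Cauchy–Schwarz inequality give
$$
Q(\hat\beta^{or}+h)-Q(\hat\beta^{or})\ge w^\top h\ge-W\,V(h).\tag{A.1}
$$

Now let $h$ be sufficiently small. By (i), two rows of $\hat\beta^{or}$ from different clusters are more than $aq^{1/2}\lambda$ apart, so adding $h$ does not change their penalty. Two rows from the same cluster, written $i\sim i'$, are equal. Since $p_\tau(t,\gamma)\ge\gamma t/2$ for small $t\ge0$, the row penalty increases by at least
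$$
\frac{q^{1/2}\lambda}{4}\sum_i\sum_{i'\sim i}\|h_i^{(r)}-h_{i'}^{(r)}\|_2\ \ge\ \frac{s\lambda}{4}\,q^{1/2}\sum_i\|(h-P_rh)_i^{(r)}\|_2 .
$$
Here each pair is counted twice on the left, and we applied the triangle inequality to the inner sum. The same argument applies to columns, so the total penalty increases by at least $s\lambda V(h)/4$.

By (A.1) and (ii), $L$ increases strictly if $V(h)>0$. If $V(h)=0$ and $h\ne0$, then $h=P_rP_ch\in\mathcal M_G$. In that case $Q$ increases strictly by uniqueness, and the penalty does not decrease. □

**Lemma 2** (A Bernstein-type inequality). *Let $X_1,\dots,X_n$ be independent, with $\sigma^2=\sum_k\mathrm E\{X_k^2\exp|X_k|\}<\infty$, and let $S=\sum_k(X_k-\mathrm EX_k)$. For $x>0$,*
$$
P\{S^2>4x(\sigma^2+x)\}\le2\exp(-x).
$$

**Proof.** For $|u|\le1$, we have $\exp(uX)\le1+uX+\frac12u^2X^2\exp|X|$. Taking expectations and using $1+y\le\exp y$ gives $\mathrm E\exp(uS)\le\exp(u^2\sigma^2/2)$. For $u=\pm\{x/(\sigma^2+x)\}^{1/2}$, this bound is at most $\exp x$, and the event in question is $\{|uS|>2x\}$. Apply Markov's inequality for each sign. □

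**Lemma 3.** *Under the conditions of Theorem 1, for large $N$ and $q$, the following bounds hold simultaneously for all blocks and cells with probability at least $1-1/(Nq)$:*
$$
\frac1{|B|}\sum_{e\in B}\mathbf U_e^\top\mathbf U_e\succeq cI,\qquad
\Big\|\frac1{|B|}\sum_{e\in B}\mathbf U_e^\top\boldsymbol\epsilon_e\Big\|_2\le C(p\ell/G)^{1/2},\qquad
\|\mathbf U_e^\top\boldsymbol\epsilon_e\|_2\le Cp^{1/2}\ell.\tag{A.2}
$$

**Proof.** We apply Lemma 2 with $x=2\ell$ to sums over a block, and add up the failure probabilities at the end. Recall that $p\ell\ll G\le|B|$.

For the first bound, fix $k,l$ with $|k-l|<d$ and let $X_e=p^{-1}\sum_mU_k(t_{e,m})U_l(t_{e,m})$. By (S1), (S2) and (C3),
$$
|X_e|\le C,\qquad \mathrm EX_e^2\le Cp^{-1}\|U_k\|^2\le C/p .
$$
Thus $\sigma^2\le C|B|/p$, and Lemma 2 gives $S^2\le C\ell|B|/p$. Entry $(k,l)$ of the matrix in (A.2) therefore differs from its mean by $p|S|/|B|\le C(p\ell/G)^{1/2}=o(1)$. The matrix of these differences is symmetric and has at most $2d-1$ nonzero entries per row, so its spectral norm is $o(1)$. The first bound follows, because for all $y\in\mathbb R^p$,
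$$
y^\top\mathrm E(\mathbf U_e^\top\mathbf U_e)y=n_e\|U^\top y\|^2\ge c\|y\|_2^2 .
$$

For the other two bounds, let $\xi_e=\theta p^{-1/2}\mathbf U_e^\top\boldsymbol\epsilon_e$. These vectors are independent and centered by (C0). Since $\|\mathbf U_e\|_2\le Cp^{1/2}$, (C3) and (C5) allow us to fix a constant $\theta>0$ with $\mathrm E\exp(2\|\xi_e\|_2)\le c_2$. Apply Lemma 2 to each of the $p$ coordinates. As $y^2\le\exp y$ for $y\ge0$, the $p$ values of $\sigma^2$ sum to at most
$$
\sum_{e\in B}\mathrm E\{\|\xi_e\|_2^2\exp\|\xi_e\|_2\}\le c_2|B| .
$$
Adding the coordinate bounds gives
$$
\Big\|\sum_{e\in B}\xi_e\Big\|_2^2\le8\ell(c_2|B|+2p\ell)\le C\ell|B|,
$$
which yields the second bound. The third follows from Markov's inequality, $P(\|\xi_e\|_2>2\ell)\le c_2(Nq)^{-4}$.

There are at most $Nq/G$ blocks, and Lemma 2 was used at most $2dp$ times in each. The total failure probability is at most $4dp/(GNq)+c_2(Nq)^{-3}$, which is eventually below $1/(Nq)$. □

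**Proof of Theorem 1.** Work on the event (A.2). Its first bound makes $Q$ strictly convex on $\mathcal M_G$, so $\hat\beta^{or}$ is unique. The gradient in cell $e$ is
$$
w_e=(\mathbf U_e^\top\mathbf U_e+\gamma_1\mathbf D)(\hat\beta_e^{or}-\beta_e^*)-\mathbf U_e^\top\boldsymbol\epsilon_e+z_e,\tag{A.3}
$$
where $z_e=\mathbf U_e^\top(\mathbf U_e\beta_e^*-\mathbf g_e^*)+\gamma_1\mathbf D\beta_e^*$. By (S1), (S3), (C0), (C1) and the condition on $\gamma_1$,
$$
\|z_e\|_2\le Cp^{1/2}(p^{-\kappa}+\gamma_1)\le C(p/G)^{1/2}.
$$

Average (A.3) over a block. The left side vanishes. The vector $\hat\beta_e^{or}-\beta_e^*$ is the same throughout the block, and the averaged matrix multiplying it is at least $cI$. The second bound in (A.2) now gives
$$
\|\hat\beta_e^{or}-\beta_e^*\|_2\le C(p\ell/G)^{1/2}.
$$
Finally, (S2) and (S3) give $\|\hat g_B^{or}-g_B^*\|\le C\|\hat\beta_e^{or}-\beta_e^*\|_2+Cp^{-\kappa}\le C(p\ell/G)^{1/2}$ for $e\in B$. □

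**Proof of Theorem 2.** We check the two hypotheses of Lemma 1 on the same event. The rate assumptions read
$$
p^{1/2}\ell/s\ll\lambda\ll b .
$$
Since $G\ge s^2$, they imply $\psi\ll\lambda$. For cells $e\in B$ and $e'\in B'\ne B$, (S2) and Theorem 1 give
$$
\|\hat\beta_e^{or}-\hat\beta_{e'}^{or}\|_2\ge c\|\hat g_B^{or}-\hat g_{B'}^{or}\|\ge c(b-2\psi)\gg\lambda,
$$
which proves (i). Next, (A.3), the third bound in (A.2), and $p^3\ll G$ give
$$
W\le Cp\psi+Cp^{1/2}\ell+C(p/G)^{1/2}\le Cp^{1/2}\ell\ll s\lambda,
$$
which proves (ii). □

## References

[1] E.C. Chi, G.I. Allen, R.G. Baraniuk, Convex biclustering, Biometrics 73 (2017) 10–19.

[2] J. Chiquet, P. Gutierrez, G. Rigaill, Fast tree inference with weighted fusion penalties, J. Comput. Graph. Statist. 26 (2017) 205–216.

[3] C. de Boor, A Practical Guide to Splines, revised ed., Springer, New York, 2001.

[4] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

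[5] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[6] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014) 819–849.

[7] K. Fang, Y. Chen, S. Ma, Q. Zhang, Biclustering analysis of functionals via penalized fusion, J. Multivariate Anal. 189 (2022) 104874.

[8] J.-J. Jeon, S. Kwon, H. Choi, Homogeneity detection for the high-dimensional generalized linear model, Comput. Statist. Data Anal. 114 (2017) 61–74.

[9] T. Jiang, S. Vavasis, C.W. Zhai, Recovery of a mixture of Gaussians by sum-of-norms clustering, J. Mach. Learn. Res. 21 (2020) 1–16.

[10] X. Li, Z. Li, Multitask regression with pairwise fusion, 2026, arXiv:2609.27280.

[11] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410–423.

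[12] D. Sun, K.-C. Toh, Y. Yuan, Convex clustering: model, theoretical guarantee and efficient algorithm, J. Mach. Learn. Res. 22 (2021) 1–32.

[13] L. Wang, L. Yang, Spline-backfitted kernel smoothing of nonlinear additive autoregression model, Ann. Statist. 35 (2007) 2474–2503.

[14] X. Wang, Z. Zhu, H.H. Zhang, Spatial heterogeneity automatic detection and estimation, 2019, arXiv:1906.01853.

[15] T. Yoshida, K. Momoki, S. Kawano, Structural grouping of extreme value models via graph fused lasso, 2026, arXiv:2602.15291.

[16] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.

[17] X. Zhu, A. Qu, Cluster analysis of longitudinal profiles with subgroups, Electron. J. Stat. 12 (2018) 171–193.
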